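\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Grain Mixing is NP-Hard to Approximate,\\
Even with One Uncapacitated Elevator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The price of a truckload of wheat rises in steps with its protein content. The grain mixing problem asks how to blend the contents of storage bins into trucks for the largest profit. Noor, Yaw, Zhu, and Sheppard proved it NP-complete after giving each grain elevator a capacity, an assumption that the original problem does not make. We remove this assumption and strengthen the conclusion. Fix a bound $k\ge2$ on the number of bins per truck and an increasing price table with at least two grades. Then the problem is strongly NP-complete and NP-hard to approximate within some constant factor, even with one uncapacitated elevator, identical trucks, no mixing costs, and a flat delivery charge. For large $k$, these instances cannot be approximated within $(1/8-o(1))k$ unless $\mathrm P=\mathrm{NP}$. This is tight up to a constant factor, since for fixed $k$ the general problem has a polynomial-time $8(k+2)$-approximation. If metric mixing costs are allowed, every ratio below $11/10$ is NP-hard to achieve for $k=2$.
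\end{abstract}

\section{Introduction}

A wheat harvest is kept in several bins, which differ in protein content. Grain elevators grade each arriving truck by its protein, so a little high-protein wheat can lift a whole load to a better price. Every trip has a cost, and the high-protein wheat is limited. The grain mixing problem asks which bins to combine on each truck, and in what amounts, to maximize profit.

\citet{noor_evo} studied this problem, with two bins per truck, using evolutionary algorithms. \citet{noor_npc} then proved an NP-completeness theorem by reduction from $3$-dimensional matching. They represent one side of the matching instance by elevators that accept a single truckload each, and they note that the general grain mixing problem has no such capacities. Their instances also have infinite mixing costs and an unbounded number of elevators. Their theorem does not address the uncapacitated problem or the quality of approximate solutions.

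In this paper, we show that none of these features is needed, even for hardness of approximation. Take one elevator of unlimited capacity, any fixed increasing price table with at least two grades, identical trucks, no mixing costs, and a flat delivery charge. For every fixed bound $k\ge2$ on the number of bins per truck, this problem is strongly NP-complete and has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. Assuming $\mathrm P\ne\mathrm{NP}$, we also show that the best ratio achievable in polynomial time for fixed $k$ is $\Theta(k)$, both for these instances and for the general problem (Theorem~\ref{thm:main}). The most difficult case is the original one, $k=2$. There our hardness factor is a constant very close to one, and we raise it to any factor below $11/10$ when metric mixing costs are allowed (Theorem~\ref{thm:metric}).

\section{Background}

Most work on wheat blending develops practical solvers, such as the mixed-integer model of \citet{bilgen} and the evolutionary method of \citet{li}. The related pooling problem is strongly NP-hard \citep{alfaki}, but its difficulty comes from intermediate pools, which grain mixing lacks. We know of no complexity result for grain mixing itself beyond that of \citet{noor_npc}.

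Two packing problems are close to ours. The first is bin packing with splittable items and at most two parts per bin, which is NP-hard \citep{chung}. It already shows that deciding whether a small fleet can carry the entire harvest is hard. That observation ignores protein, and the packing problem has an approximation scheme \citep{epstein}. In our reductions there are more trucks than can be used at a profit. The second is two-dimensional vector packing and covering, where \citet{woeginger} and \citet{ray} encode triples by numbers with a prescribed sum. We use this idea for $k\ge3$. For $k=2$ it yields only graph matching, so a different construction is needed.

For $d$-dimensional matching, \citet{petrank} proved a hardness gap at perfect matchings when $d=3$. \citet{lst} proved a hardness factor linear in $d$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and we use the later constants of \citet{hm} and \citet{hu}. Our algorithm applies the rounding method of \citet{bkns} to a finite list of candidate loads. The bound $11/10$ realizes with grain the gadget that \citet{cg} designed for generalized assignment.

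For $k=2$ we need an order-preserving version of Petrank's theorem, which we prove as an auxiliary lemma. The proof combines the monotone expanders of \citet{by} with standard tools: decoding a polynomial along lines \citep{bf}, composition with assignment testers \citep{bghsv,dr}, and expander-based consistency checks \citep{py}. Ordering a product lexicographically to keep it monotone follows \citet{dw}. \citet{bdd} prove hardness of approximation under the related restriction of bounded twin-width.

\section{Grain Mixing Problem}

\subsection{A Simple Example}

Suppose an elevator pays \$6 per bushel at $12\%$ protein or more and \$4 otherwise. A truck holds $100$ bushels, and a trip costs \$450. Bin one has $90$ bushels at $11.5\%$, bin two has $70$ bushels at $11.9\%$, and bin three has $50$ bushels at $14\%$. No unmixed load pays for its trip. However, $80$ bushels from bin one with $20$ from bin three earn \$150, and so do $70$ bushels from bin two with the remaining $30$.

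The two loads need bin three for different reasons. For bin one, $10$ extra bushels would fill the truck, but a full truck needs $20$ to reach the grade. For bin two, $3.5$ extra bushels would reach the grade, but $30$ are needed to fill the truck. Our reductions set these two requirements against each other, so that together they test whether two indices are equal.

\subsection{Problem Definition}

We use the model of \citet{noor_npc}, with an explicit bound $k$ on the number of bins per truck. All finite data are rational.

\medskip\noindent Input:
\begin{itemize}
\item A list of bins. Bin $b$ has a stock $s_b>0$ and a protein content $p_b\in[0,100]$.
\item A list of trucks, each with a positive capacity.
\item A list of elevators. Elevator $m$ has a capacity in $(0,\infty]$ and a list of closed intervals covering $[0,100]$, each with a nonnegative price. Its unit price $f_m(p)$ is the largest price of an interval containing $p$.
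\item Nonnegative mixing costs for pairs of bins, and nonnegative delivery costs.
\end{itemize}
A \emph{load} consists of a truck, an elevator $m$, a nonempty set $S$ of at most $k$ bins, and amounts $x_b\ge0$ for $b\in S$. With $q=\sum_b x_b$, its profit is
\[
q\,f_m\Big(\frac1q\sum_{b\in S}p_bx_b\Big)-c(S,m).
\]
The first term is zero if $q=0$. The cost $c(S,m)$ is the delivery cost of the trip plus the mixing costs of the pairs in $S$. The rule that derives the cost of a trip from bin-specific delivery costs will not matter. Our hard instances charge the same for every trip, and our algorithm works for any polynomial-time computable $c\ge0$.

The goal of $\GM_k$ is to choose at most one load for each truck so that:
\begin{enumerate}
\item The loads respect all stocks and all truck and elevator capacities.
\item The sum of their profits is as large as possible.
\end{enumerate}
The decision version asks whether a given profit can be reached. A $\rho$-approximation is a polynomial-time algorithm that always earns at least $1/\rho$ of the optimum.

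A \emph{price table} has grades $[0,\theta_1),[\theta_1,\theta_2),\dots,[\theta_g,100]$, where $g\ge1$ and $0<\theta_1<\dots<\theta_g<100$, with strictly increasing nonnegative prices. Taking the closures of the grades puts it in the format above. An instance is \emph{plain} if it has one elevator, which has unlimited capacity and pays by a price table, all trucks have capacity $1$, all mixing costs are zero, and every load pays the same delivery charge $D$.

\section{Complexity Proofs}

We reduce from $d$-dimensional matching and from an ordered restriction of it. Write $[n]=\{1,\dots,n\}$.

\begin{definition}[$d$-DM]
An instance has $d$ disjoint finite sets, called sides, and a set $T$ of tuples with one element from each side. The task is to find a largest matching, that is, a largest set of pairwise disjoint tuples.
\end{definition}

\begin{definition}[$K$-chain $3$-DM]
Identify each of three sides with $[n]$. A \emph{chain} is a sequence of triples along which all three coordinates strictly increase. A $K$-chain instance is a $3$-DM instance with $|T|\ge n$, together with a partition of $T$ into $K$ possibly empty chains. In particular, $|T|\le Kn$.
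\end{definition}

For every $\zeta>0$ and all sufficiently large $d$, the $d$-DM problem has no $(1/8-\zeta)d$-approximation unless $\mathrm P=\mathrm{NP}$ \citep[Theorem~28]{hu}, and no $(1/4-\zeta)d$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$ \citep[Theorem~1.5]{hm}. For chains we use the following lemma, which is proved in Section~\ref{sec:chain}.

\begin{lemma}\label{lem:chain}
There are constants $K$ and $0<\gamma<1$ such that it is NP-hard to distinguish $K$-chain instances with a matching of size $n$ from those in which every matching has size at most $(1-\gamma)n$.
\end{lemma}

\begin{theorem}\label{thm:main}
Fix an integer $k\ge2$ and a price table $f$.
\begin{enumerate}
\item[(a)] On plain instances with table $f$, the problem $\GM_k$ is strongly NP-complete, and it is NP-hard to approximate within an absolute constant $\rho>1$.
\item[(b)] Let $\zeta>0$ and let $k$ be sufficiently large in terms of $\zeta$. On the same instances, $\GM_k$ has no $(1/8-\zeta)k$-approximation unless $\mathrm P=\mathrm{NP}$, and no $(1/4-\zeta)k$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
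\item[(c)] On arbitrary instances, $\GM_k$ has a deterministic $8(k+2)$-approximation.
\end{enumerate}
\end{theorem}

For membership in NP, guess the bins, the elevator, and the price interval of each truck that is used. The best amounts are then given by a linear program.

We use the following conventions in all reductions. Scale money so that the top price of $f$ is $1$. Let $\theta$ be the lowest protein content that earns it, and let $\pi<1$ be the next price. Fix a rational $\lambda$ with $0<2\lambda\le\min(\theta,100-\theta)$. We provide one truck per bin, and additional trucks would change none of the arguments. A load is \emph{profitable} if its profit is positive, and all other loads may be deleted from a solution. The numbers in each constructed instance are polynomially bounded and have a polynomially bounded common denominator. The hardness results therefore hold in the strong sense.

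\subsection{Two Bins per Truck}

We represent a triple by four bins. If the triple is chosen, they are joined to the bins of its three elements by a tree of six loads. Otherwise they are used up together with two spare bins. The leading terms of the stocks force the shape of the tree, and small perturbations force its bins to belong to one triple.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) for $k=2$]
Take an instance from Lemma~\ref{lem:chain}. We may assume that $n$ is large, by placing several disjoint copies one after another. Define the constants
\[
H=\lceil 56K/\gamma\rceil,\qquad \sigma=H+H^2+H^3,\qquad
\Phi=H^{3K+4},\qquad \delta=\frac{\gamma}{4(2\Phi+1)},
\]
and put
\[
\xi=n^{-3},\qquad \eps=n^{-4},\qquad D=1-\eps^2,\qquad
g(t,i)=\frac{1+t\xi}{1+2i\xi}.
\]
Asymptotic notation refers to $n\to\infty$. Note that $\eps=o(\xi)$. On $[0,n]^2$ we have $g=1+O(n^{-2})$, and the two partial derivatives of $g$ are $(1+o(1))\xi$ and $-(2+o(1))\xi$. Hence, for arguments in $[n]$,
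\begin{align}
g(t',i)&\ge g(t,i)+\xi/2 &&\text{if } t'>t,\label{eq:g1}\\
g(t',i')&\le g(t,i)-\xi/2 &&\text{if } i'-i\ge t'-t>0.\label{eq:g2}
\end{align}

There are two kinds of bins. A \emph{booster} with parameters $(s,e)$ has stock $\eps s$ and protein $\theta+\lambda e$. A \emph{bulk bin} with parameters $(h,u,d)$ has stock $h-\eps u$ and protein $\theta-\lambda\eps d$. All stocks are rounded up to multiples of $\eps^2$. We create the following bins.
\begin{itemize}
\item For element $i$ of side $j\in[3]$, create a bulk bin, its \emph{element bin}, with
\[
h=1,\qquad u=H^jg(i,i),\qquad d=1+i\xi.
\]
\item Let $(i_1,i_2,i_3)$ be the $t$-th triple of chain $\kappa\in[K]$, and put $r_j(\kappa,t)=H^{3\kappa+j}g(t,i_j)$. Create a bulk bin, its \emph{connector}, with
\[
h=3,\qquad u=\sum_{j=1}^3 r_j(\kappa,t),\qquad d=H^{3\kappa}(1+t\xi).
\]
For each $j\in[3]$, also create its \emph{side-$j$ booster}, with
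\[
s=r_j(\kappa,t)+H^jg(i_j,i_j),\qquad e=H^{-j}(1+2i_j\xi).
\]
\item Create $|T|-n$ \emph{spare boosters} with $s=\Phi$ and $e=1$, and $|T|-n$ \emph{spare bulk bins} with $h=2$, $u=\Phi+\sigma g(n,n)$, and $d=1$.
\end{itemize}
All parameters lie between two positive constants. The values $h$ sum to $\Lambda=5|T|+n$, and there are $\Lambda+|T|\le7Kn$ bins. We prove the following claim: \emph{a matching of size $n$ gives profit $\Lambda\eps^2$, and a profit of at least $(\Lambda-\delta n)\eps^2$ gives a matching larger than $(1-\gamma)n$.} Since $\Lambda\le(5K+1)n$, this is the required constant gap.

\medskip\noindent{\bf If part:}
Say that a load has \emph{dose} $y$ if it takes $\eps y$ from a booster. If $y\ge d/e$, then adding $1-\eps y$ from a bulk bin gives a full load of protein at least $\theta$, with profit $\eps^2$. A booster can supply doses that sum to $s$. A bulk bin can supply $h$ such loads whenever their doses sum to at least $u$.

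Fix a triple, and abbreviate $r_j=r_j(\kappa,t)$ and $a_j=H^jg(i_j,i_j)$. If the triple is in the perfect matching, its side-$j$ booster gives dose $r_j$ to its connector and dose $a_j$ to the bin of its $j$-th element. Each of these six doses equals the corresponding $d/e$, and each of the four bulk bins receives exactly its $u$.

To every other triple, assign one spare booster and one spare bulk bin. The connector receives $r_1+a_1$ and $r_2+a_2$ from the first two boosters of the triple, and $r_3-a_1-a_2$ from the spare booster. The spare bulk bin receives $r_3+a_3$ from the third booster, and the remaining $\Phi-r_3+a_1+a_2$ from the spare booster. For these five loads, the ratios $d/e$ are, in order, $r_1$, $r_2$, $(1+o(1))H^{3\kappa}$, $(1+o(1))H^3$, and $1$. Since $H\ge56$, all five doses are large enough. The connector receives exactly its $u$. The spare bulk bin receives $\Phi+a_1+a_2+a_3$, which is at least its $u$ by \eqref{eq:g2}.

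In total there are $6n+5(|T|-n)=\Lambda$ loads, each of profit $\eps^2$.

\medskip\noindent{\bf Only If part:}
Take a solution of profit at least $(\Lambda-\delta n)\eps^2$ in which all loads are profitable. No load earns more than $\eps^2$, so there are at least $\Lambda-\delta n$ loads. Each has quantity above $1-\eps^2$ and, since $\pi<D$, protein at least $\theta$. It therefore combines a booster with $1-O(\eps)$ units from a bulk bin. Comparing protein contents and stocks gives three facts.
\begin{enumerate}
\item[(P1)] The dose of every load is at least $d/e-O(\eps)$.
\item[(P2)] The doses from a booster sum to at most $s+\eps$.
\item[(P3)] A bulk bin is in at most $h$ loads. If it is in exactly $h$, we call it \emph{saturated}, and then its doses sum to at least $u-O(\eps)$.
\end{enumerate}
For the last assertion, let $Y$ be the sum of the doses and note that $h(1-\eps^2)-\eps Y\le h-\eps u+\eps^2$. Since the values $h$ sum to $\Lambda$, at most $\delta n$ bulk bins are unsaturated.

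Form the multigraph whose vertices are all the bins and whose edges are the loads. It has $\Lambda+|T|$ vertices and at most $\Lambda$ edges, so it has at least $|T|$ components.

\smallskip\noindent\underline{Step 1: most components are small and balanced.}
Give each bin an integer \emph{weight} as follows.
\begin{center}
\begin{tabular}{|l|c|}
\hline
\textbf{Bin} & \textbf{Weight}\\ \hline
element bin of side $j$ & $-H^j$\\
connector of chain $\kappa$ & $-H^{3\kappa+1}-H^{3\kappa+2}-H^{3\kappa+3}$\\
side-$j$ booster of chain $\kappa$ & $H^{3\kappa+j}+H^j$\\
spare booster & $\Phi$\\
spare bulk bin & $-\Phi-H-H^2-H^3$\\ \hline
\end{tabular}
\end{center}
The weights sum to $-n\sigma+|T|\sigma-(|T|-n)\sigma=0$. Each is within $O(n^{-2})$ of $s$ for a booster and of $-u$ for a bulk bin.

In any component, (P2) and (P3) show that the boosters and the saturated bulk bins have total weight at least $-O(1/n)$. This total is an integer, so it is nonnegative. An unsaturated bin has weight at least $-2\Phi$. Hence every component of negative weight contains an unsaturated bin, and these components together have weight at least $-2\Phi\delta n$. It follows that at most $2\Phi\delta n$ components have positive weight.

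Call a component \emph{good} if all its bulk bins are saturated, its weight is zero, and it has fewer than $H$ bins. The number of other components is at most
\[
\delta n+2\Phi\delta n+\frac{7Kn}{H}\le\frac{3\gamma n}{8}=:\beta.
\]

\smallskip\noindent\underline{Step 2: the bins of a good component.}
Expand the weight of a good component in powers of $H$ according to the table. Every coefficient has absolute value less than $H$. All coefficients then vanish, because the lowest nonzero one would have to be divisible by $H$. This gives three conditions on the component:
\begin{itemize}
\item For all $\kappa$ and $j$, it has equally many connectors and side-$j$ boosters of chain $\kappa$.
\item It has equally many spare boosters and spare bulk bins.
\item For each $j$, its number of connectors is the number of its side-$j$ element bins plus the number of its spare bulk bins.
\end{itemize}
In particular, every good component contains a connector. There are at least $|T|-\beta$ good components and only $|T|$ connectors, so at least $|T|-2\beta$ good components contain exactly one connector. At most $|T|-n$ of these contain spare bins. Thus at least $n-2\beta>(1-\gamma)n$ good components have exactly seven bins: a connector, one booster of the same chain for each side, and one element bin for each side.

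\smallskip\noindent\underline{Step 3: the shape of such a component.}
Let its chain be $\kappa$. Its bulk bins are saturated, so it has six edges and is a tree. The connector is therefore adjacent to all three boosters. By (P1), it takes at least $H^{3\kappa+j}-o(1)$ from the side-$j$ booster, which leaves at most $H^j+o(1)$. Again by (P1), any element bin adjacent to this booster takes at least $H^j-o(1)$. So each booster serves at most one element bin, and hence exactly one. By (P3), the element bin of side $j'$ needs a dose of at least $H^{j'}-o(1)$, so it is served by a side-$j$ booster with $j\ge j'$. This forces $j=j'$ for all three element bins.

\smallskip\noindent\underline{Step 4: its elements form a triple.}
Let the connector belong to the $t$-th triple of chain $\kappa$. Let the side-$j$ booster belong to the $t_j$-th triple, and let $i_j$ be the $j$-th coordinate of that triple. Let $i'_j$ be the element of the side-$j$ element bin. By (P3) and (P1), the dose of this element bin is at least
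\[
H^j\max\{g(i'_j,i'_j),\,g(i'_j,i_j)\}-O(\eps).
\]
The maximum equals $g(i_j,i_j)$ if $i'_j=i_j$. Otherwise it is larger by at least $\xi/2$: use \eqref{eq:g2} if $i'_j<i_j$ and \eqref{eq:g1} if $i'_j>i_j$. By (P1) and (P2), the dose $y_j$ from this booster to the connector therefore satisfies
\begin{equation}\label{eq:dose}
H^{3\kappa+j}g(t,i_j)-O(\eps)\ \le\ y_j\ \le\
r_j(\kappa,t_j)-\frac\xi2\,\mathbf 1[i'_j\ne i_j]+O(\eps).
\end{equation}
Since $r_j(\kappa,t_j)=H^{3\kappa+j}g(t_j,i_j)$ and $\eps=o(\xi)$, inequalities \eqref{eq:g1} and \eqref{eq:dose} imply $t\le t_j$. Along a chain, each coordinate grows by at least one per step, so \eqref{eq:g2} gives
\[
r_j(\kappa,t_j)\le r_j(\kappa,t)-\frac\xi2\,\mathbf 1[t_j\ne t].
\]
On the other hand, (P3) for the connector gives $\sum_jy_j\ge\sum_jr_j(\kappa,t)-O(\eps)$. Summing over $j$, we obtain
\[
\frac\xi2\sum_{j=1}^3\big(\mathbf 1[i'_j\ne i_j]+\mathbf 1[t_j\ne t]\big)=O(\eps).
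\]
All six indicators vanish, so $(i'_1,i'_2,i'_3)$ is the $t$-th triple of chain $\kappa$. Different components contain different element bins, so these triples form a matching of size greater than $(1-\gamma)n$.
\end{proof}

\subsection{Three or More Bins per Truck}

For $k\ge3$, a single load can test a linear equation.

\begin{lemma}\label{lem:zero}
Fix $k\ge3$. From a list of integer vectors one can construct, in polynomial time, a plain instance with one bin per vector and with $D=1-\eta^2$ for some $\eta>0$, such that:
\begin{enumerate}
\item The bins of any $k$ vectors that sum to zero form a load of profit $\eta^2$.
\item The profitable loads of any solution use pairwise disjoint sets of $k$ vectors, each with sum zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let there be $N$ vectors. We first map them to integers by a linear form that is nonzero on every nonzero sum of $k$ of them. Choose its coefficients one coordinate at a time. Each nonzero sum forbids at most one value, at its last nonzero coordinate, so coefficients in $\{0,\dots,N^k\}$ suffice. Let $z_b$ be the resulting integers, and let $A=\max(1,\max_b|z_b|)$. The vectors used below have entries in $\{-1,0,1\}$, so $A$ will be polynomially bounded.

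Put $\eta=1/(Ck^2A^2)$, where $C\ge3$ is an integer constant large enough that $1-\eta^2>\pi$. Give bin $b$
\[
s_b=\frac{1+\eta z_b}{k},\qquad p_b=\theta+\lambda\,\frac{\eta A^2-z_b}{A}.
\]
A load of quantity $q>0$ earns the top price exactly when $\sum_b x_bz_b\le\eta A^2q$.

If $k$ of the integers sum to zero, their bins hold exactly one unit, and $\sum s_bz_b=\frac\eta k\sum z_b^2\le\eta A^2$. This proves the first assertion.

A profitable load earns the top price and has $q>1-\eta^2$. Any $k-1$ bins hold at most $1-1/k+\eta A$. So the load uses $k$ bins, and $|x_b-1/k|\le2\eta A$ for each of them. Since $(4k+1)\eta A<1$, it takes more than half of each of its bins, and profitable loads are disjoint. Let $Z$ be the sum of its $k$ integers. From $1+\eta Z/k\ge q>1-\eta^2$ we get $Z>-k\eta>-1$. Also,
\[
Z\le k\sum_b x_bz_b+2k^2\eta A^2\le k(2k+1)\eta A^2<1.
\]
Hence $Z=0$.
\end{proof}

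\begin{proof}[Proof of Theorem~\ref{thm:main}(a) for $k\ge3$, and of Theorem~\ref{thm:main}(b)]
No load in Lemma~\ref{lem:zero} earns more than $\eta^2$. Approximating the profit is therefore at least as hard as approximating the largest number of disjoint zero-sum $k$-sets. Given a matching instance, we take a unit vector $\mathbf e_x$ for each element $x$ and add further vectors as follows.

\smallskip\noindent\underline{Case 1: $k\ge4$.}
Start from $(k-1)$-DM, and add the vector $-\sum_{x\in t}\mathbf e_x$ for each tuple $t$. If a zero-sum $k$-set contains $j$ tuple vectors, adding all coordinates gives $k-j=j(k-1)$, so $j=1$. The zero-sum $k$-sets thus consist of one tuple and its elements, and disjoint families of them are exactly the matchings. Part (b) follows from the bounds quoted for $d$-DM, with $d=k-1$. Part (a) follows from Lemma~\ref{lem:chain} after each triple is padded with $k-4$ private elements.

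\smallskip\noindent\underline{Case 2: $k=3$.}
Start from Lemma~\ref{lem:chain}. For each triple $t=(x_1,x_2,x_3)$, add two unit vectors $\mathbf a_{t,1},\mathbf a_{t,2}$ in new coordinates, the vector $\mathbf a_{t,3}=-\mathbf a_{t,1}-\mathbf a_{t,2}$, and the three vectors $\mathbf b_{t,j}=-\mathbf e_{x_j}-\mathbf a_{t,j}$.

A zero-sum $3$-set that contains $\mathbf b_{t,j}$ must contain $\mathbf e_{x_j}$, and then $\mathbf a_{t,j}$. Any other zero-sum $3$-set has no element vector, and so equals some $\{\mathbf a_{t,1},\mathbf a_{t,2},\mathbf a_{t,3}\}$. A perfect matching gives $3n+(|T|-n)=|T|+2n$ disjoint zero-sum sets.

Conversely, suppose a disjoint family uses $c_t$ of the vectors $\mathbf b_{t,1},\mathbf b_{t,2},\mathbf b_{t,3}$. Then $t$ contributes at most $\max(1,c_t)\le1+c_t/2+\mathbf 1[c_t=3]/2$ sets. We have $\sum_tc_t\le3n$, and the triples with $c_t=3$ form a matching. If all matchings have size at most $(1-\gamma)n$, the family has at most $|T|+2n-\gamma n/2$ sets. Since $|T|\le Kn$, the gap is constant.
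\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Fix a truck, an elevator $m$, a set $S$ of at most $k$ bins, and a price interval $[p^-,p^+]$ of $m$ with price $v$. With $q=\sum_{b\in S}x_b$, consider the polytope defined by
\[
0\le x_b\le s_b,\qquad p^-q\le\sum_{b\in S}p_bx_b\le p^+q,
\]
and by the requirement that $q$ fit both the truck and the elevator. The \emph{value} $vq-c(S,m)$ is affine on this polytope. It is at most the profit of the load, with equality for the best interval. Call each vertex of positive value a \emph{candidate}. For fixed $k$, all candidates of all these polytopes can be listed in polynomial time.

Let $w_\ell$ be the value of candidate $\ell$. Let $I(\ell)$ be its set of at most $k+2$ resources: its bins, its truck, and its elevator. Let $a_i(\ell)\in[0,1]$ be the fraction of resource $i$ that it uses. This is $1$ for its truck, and $0$ for an uncapacitated elevator or for $i\notin I(\ell)$. Solve the linear program
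\[
L=\max\Big\{\sum_\ell w_\ell y_\ell\ :\ y\ge0,\ \ \sum_\ell a_i(\ell)y_\ell\le1\text{ for all }i\Big\}.
\]
Write each load of an optimal solution as a convex combination of the vertices of its polytope, and drop the vertices of nonpositive value. This shows that $L$ is at least the optimum profit.

We round by sampling and alteration, as in \citet{bkns}. For a $0/1$ vector $X$ indexed by the candidates, put
\[
U_{i,\ell}=\sum_{\ell'\ne\ell}a_i(\ell')X_{\ell'},\qquad
\Psi(X)=\sum_\ell w_\ell X_\ell\Big(1-2\sum_{i\in I(\ell)}U_{i,\ell}\Big).
\]
The truck constraints give $y_\ell\le1$. Let the $X_\ell$ be independent with means $y_\ell/(4(k+2))$. Then $U_{i,\ell}$ is independent of $X_\ell$ and has mean at most $1/(4(k+2))$, so $\mathbb E\Psi\ge L/(8(k+2))$. Since $\Psi$ is a multilinear quadratic polynomial, the method of conditional expectations finds an $X$ with $\Psi(X)\ge L/(8(k+2))$ in polynomial time.

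Keep $\ell$ if $X_\ell=1$ and $U_{i,\ell}\le1/2$ for all $i\in I(\ell)$. The other candidates contribute nonpositive terms to $\Psi$, so the kept loads earn at least $\Psi(X)$. If one kept load uses a resource alone, it fits. If two or more use it, each of them uses at most half, because it is counted in the sum $U$ of another. The remaining ones then use at most half in total. The kept loads are therefore feasible.
\end{proof}

\subsection{Instances with Mixing Costs}

The formal definition of \citet{noor_npc} does not bound the number of bins on a truck. Equal mixing costs suffice to enforce such a bound.

\begin{corollary}
If a truck may draw on any number of bins, grain mixing has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$. This holds with one uncapacitated elevator, any fixed price table, identical trucks, a flat delivery charge, and the same mixing cost for every pair of bins on a truck.
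\end{corollary}

\begin{proof}
In Lemma~\ref{lem:zero}, set every mixing cost to $\eta^2$ and lower the delivery charge by $\binom k2\eta^2$. A load from $k$ bins costs the same as before. A load from more bins costs at least $1$. A load from fewer bins has revenue at most $1-1/k+\eta A$ and costs at least $1-k^2\eta^2$, which is larger. The profitable loads and their profits are thus unchanged. Now apply Theorem~\ref{thm:main}(b) with $k$ arbitrarily large.
\end{proof}

Unequal mixing costs give an explicit constant for $k=2$. The proof uses the gadget of \citet{cg} and does not depend on Lemma~\ref{lem:chain}.

\begin{theorem}\label{thm:metric}
It is NP-hard to approximate $\GM_2$ within any constant factor below $11/10$. This holds with one uncapacitated elevator, any fixed price table, identical trucks, a flat delivery charge, and mixing costs that form a metric.
\end{theorem}

\begin{proof}
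Take $m$ linear equations over $\F_2$, each on three distinct variables, and let $\nu$ be the least number of them violated by an assignment. For every $\zeta>0$, it is NP-hard to distinguish $\nu\le\zeta m$ from $\nu\ge(1/2-\zeta)m$ \citep{hastad}. Let variable $v$ occur in $o_v\ge1$ equations. Put $\eps=1/(Cm^2)$, where the integer constant $C\ge20$ is large enough that $1-2\eps^2>\pi$. In this proof, a bulk bin of \emph{size} $u$ has stock $1-\eps u$ and protein $\theta-\lambda\eps u$.
\begin{itemize}
\item For each variable $v$, create two boosters $(v,0)$ and $(v,1)$, each with stock $2o_v\eps$ and protein $\theta+\lambda$. Create a bulk bin of size $2o_v$, which has \emph{reward} $o_v/2$ with either of them.
\item For each equation and each of the four assignments $\alpha$ to its variables that violate it, create a bulk bin of size $1$. It has reward $1$ with the three boosters $(v,1-\alpha_v)$.
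\item Give all other pairs reward $0$. Set the delivery charge to $1-2\eps^2$, and the mixing cost of a pair with reward $w$ to $(2-w/m)\eps^2$.
\end{itemize}
The mixing costs lie in $[\eps^2,2\eps^2]$, so they form a metric. Loads from one bin are unprofitable. A load on a pair with reward $w$ earns at most $w\eps^2/m$. For $w>0$, this is attained by taking the whole bulk bin and $\eps u$ from the booster.

Every profitable load takes more than $1-3m\eps$ from its bulk bin, and hence at least $(1-3m\eps)\eps u$ from its booster. So each bulk bin is used at most once. The sizes served by a booster of $v$ sum to at most $2o_v/(1-3m\eps)<2o_v+1$, and thus to at most $2o_v$. Up to the factor $\eps^2/m$, the optimum profit is therefore the best total reward of an allocation of bulk bins to boosters under these size limits. We claim that \emph{the best total reward is $11m/2-\nu$.} Serving every bulk bin would give $11m/2$.

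\medskip\noindent{\bf If part:}
Given an assignment $x$, allocate the bulk bin of $v$ to $(v,1-x_v)$. The booster $(v,x_v)$ has room for all $2o_v$ size-one bins that have a reward with it. A size-one bin can then be served unless its $\alpha$ agrees with $x$. So we lose one unit of reward per violated equation.

\medskip\noindent{\bf Only If part:}
Given an allocation that uses only positive rewards, let $V_0$ be the set of variables whose bulk bin is unserved. For $v\notin V_0$, define $x_v$ so that this bin fills $(v,1-x_v)$. Suppose that $\nu_0$ equations avoid $V_0$ and are violated by $x$. Each has an unserved size-one bin, so the lost reward is at least $\nu_0+\sum_{v\in V_0}o_v/2$. If $V_0$ is assigned at random, this sum bounds the expected number of violated equations. It is therefore at least $\nu$.

The resulting gap $(11/2-\zeta)/(5+\zeta)$ tends to $11/10$ as $\zeta\to0$.
\end{proof}

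\subsection{Proof of Lemma~\ref{lem:chain}}\label{sec:chain}

A partial map $\varphi$ on an ordered set is \emph{increasing} if $w<w'$ implies $\varphi(w)<\varphi(w')$ whenever both values are defined. We use three published results. In them, $c_0>0$ and $d_0$ are absolute constants.
\begin{itemize}
\item \emph{The PCP theorem} \citep{as,almss}. It is NP-hard to distinguish satisfiable $3$-CNF formulas from those in which every assignment violates at least a fraction $c_0$ of the clauses.
\item \emph{Assignment testers} \citep{bghsv,dr}. From a Boolean circuit one can compute, in polynomial time, a nonempty list of constraints on its input bits and on auxiliary bits, each constraint reading three bits, with two properties. Every accepted input extends to an assignment that satisfies all constraints. If an input has relative Hamming distance at least $1/48$ from every accepted input, then each extension violates at least a fraction $c_0$ of the constraints.
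\item \emph{Monotone expanders} \citep{by}. For every $N$ one can compute, in time polynomial in $N$, increasing partial maps $\psi_1,\dots,\psi_{d_0}$ on $[N]$ such that, for each $A\subseteq[N]$ with $|A|\le N/2$, at least $c_0|A|$ pairs $(a,r)$ satisfy $a\in A$ and $\psi_r(a)\in[N]\setminus A$. (For bounded $N$, the successor and predecessor maps suffice.)
\end{itemize}

\begin{definition}[Ordered system]
An ordered system with $N$ \emph{types} over a finite linearly ordered set $W$ has Boolean variables $x(i,w)$ for $i\in[3N]$ and $w\in W$. Each type $a\in[N]$ has indices $i(a,s)\in[3N]$ and increasing partial maps $\varphi_{a,s}$ on $W$, for $s\in[3]$. There is one constraint for each $(a,w)\in[N]\times W$. It is either \emph{void}, and then always satisfied, or a predicate $P_{a,w}$ of the three variables $x(i(a,s),\varphi_{a,s}(w))$, which must then be defined. The \emph{gap} of the system is the least fraction of its constraints violated by an assignment.
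\end{definition}

A $3$-CNF formula is an ordered system with $|W|=1$ and one type per clause. The next lemma reduces the number of types at the price of enlarging $W$.

\begin{lemma}\label{lem:types}
Suppose we are given an ordered system with $N$ types over $W$, an odd prime $p$, and distinct points $v_1,\dots,v_{3N}\in\F_p^m$ on which every $0/1$ function extends to a polynomial of total degree at most $(p-1)/2$. Then one can construct an ordered system with $p^{O(1)}$ types over a set $W'$ of size $N|W|(2pm)^m$, in time polynomial in $|W'|$. It is satisfiable if the given system is, and its gap is at least a positive absolute constant times the given gap.
\end{lemma}

\begin{proof}
Let $E:\F_p\to\{0,1\}^\ell$, with $\ell<2p$, be the Hadamard encoding of the binary representation. Distinct values of $E$ differ in half of their bits. Put $J=\F_p^*\times[\ell]$. A word in $\{0,1\}^J$ is \emph{valid} if it equals $(E(q(t)))_{t\in\F_p^*}$ for a univariate polynomial $q$ of degree at most $(p-1)/2$ with $q(0)\in\{0,1\}$. Its \emph{value} is $q(0)$. Two such polynomials agree on at most half of $\F_p^*$. So the value is well defined, and distinct valid words have relative distance at least $1/4$.

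For each of the $256$ predicates $P$ on three bits, take a circuit of size $p^{O(1)}$ that accepts exactly the triples of valid words whose values satisfy $P$. Let $\mathcal A_P$ be its assignment tester.

Let $Z=\{0,\dots,2pm-1\}^m$ and $Z_0=\{0,\dots,2pm-p\}^m$, so that $|Z_0|/|Z|\ge(1-\frac1{2m})^m\ge\frac12$. Order $W'=[N]\times W\times Z$ lexicographically. For $i\in[3N]$ and $j=(t,b)\in J$, let $h_{i,j}\in\{0,\dots,p-1\}^m$ represent $v_i/t$. Introduce variables $y(j;a,w,z)$ for $j\in J$ and $(a,w,z)\in W'$.

Call $(a,w,z)$ \emph{active} if the constraint $(a,w)$ is not void and $z\in Z_0$. Its \emph{view} consists of the three words
\[
\big(y(j;\,a,\ \varphi_{a,s}(w),\ z+h_{i(a,s),j})\big)_{j\in J},\qquad s\in[3],
\]
where the addition is over the integers. For fixed $s$ and $j$, the map
\begin{equation}\label{eq:shift}
(a,w,z)\longmapsto(a,\ \varphi_{a,s}(w),\ z+h_{i(a,s),j})
\end{equation}
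on active points is increasing. Indeed, it preserves $a$, it is increasing in $w$ for fixed $a$, and it translates $z$ for fixed $a$ and $w$.

The new system has $257$ groups of types.
\begin{itemize}
\item The \emph{consistency group} has one type for each $j\in J$ and $r\in[d_0]$. It requires $y(j;a,w,z)=y(j;\psi_r(a),w,z)$, and is void where $\psi_r(a)$ is undefined.
\item For each predicate $P$, one group has a type for each constraint of $\mathcal A_P$. At an active point with $P_{a,w}=P$, this constraint is applied to the view and to that point's own copy of the auxiliary bits. It is void elsewhere.
\end{itemize}
The maps involved are the identity, the maps $(a,w,z)\mapsto(\psi_r(a),w,z)$, and the maps \eqref{eq:shift}. All are increasing. Repeat the types of each group equally often, so that all groups have the same size. The product of the $257$ original sizes is such a size, so there are $p^{O(1)}$ types.

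\medskip\noindent{\bf If part:}
Let $x$ satisfy the given system. For each $w$, choose a polynomial $Q_w$ of degree at most $(p-1)/2$ with $Q_w(v_i)=x(i,w)$ for all $i$. Let $y((t,b);a,w,z)$ be bit $b$ of $E(Q_w(tz))$. This does not depend on $a$, so the consistency group is satisfied. With $i=i(a,s)$ and $w'=\varphi_{a,s}(w)$, word $s$ of a view encodes the polynomial $t\mapsto Q_{w'}(tz+v_i)$. It is valid and has value $x(i,w')$. The auxiliary bits can therefore be set to satisfy all remaining constraints.

\medskip\noindent{\bf Only If part:}
Let the given gap be $\Gamma$, and suppose an assignment violates a fraction $\Gamma'$ of the new constraints. It violates at most a fraction $257\Gamma'$ in each group. Let $y^*(j;w,z)$ be a majority value of $y(j;a,w,z)$ over $a\in[N]$. Apply the expander property to the minority set of each $(j,w,z)$. This shows that only $O(\Gamma')|J||W'|$ variables differ from their majority value.

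Since the maps \eqref{eq:shift} are injective, each variable occurs at most three times in all views together. So there are only $O(\Gamma')|W'|$ active points at which more than a fraction $1/48$ of the view differs from the majority values. Likewise, there are only $O(\Gamma')|W'|$ active points at which at least a fraction $c_0$ of the tester constraints fail. Call the points of either kind \emph{bad}.

For $z\in Z_0$, define an assignment $x^z$ to the given system: $x^z(i,w)$ is the value of a valid word nearest to $(y^*(j;w,z+h_{i,j}))_{j\in J}$. Suppose that $x^z$ violates the constraint $(a,w)$. Then every accepted triple of words differs, in some position $s\in[3]$, from the chosen nearest word. In that position it has relative distance at least $1/8$ from the majority word. So the majority version of the view has relative distance at least $1/24$ from every accepted input. Either the actual view differs from it in more than a fraction $1/48$ of the bits, or the tester guarantee applies. In both cases $(a,w,z)$ is bad.

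Hence at least $\Gamma N|W||Z_0|\ge\Gamma|W'|/2$ points are bad, and $\Gamma=O(\Gamma')$ with an absolute constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Start with a formula of $N_0$ clauses from the PCP theorem. For a system with $N$ types, let $h=\lceil\log_2 3N\rceil$ and $m=\lceil\log(3N)/\log h\rceil\le h$. Choose a prime $2mh<p\le4mh$ and $3N$ points in $\{0,\dots,h-1\}^m$. Interpolation on this grid needs total degree at most $m(h-1)\le(p-1)/2$, and $(2pm)^m=h^{O(m)}=N^{O(1)}$. So Lemma~\ref{lem:types} reduces the number of types to $(\log N)^{O(1)}$ in polynomial time.

After two such rounds there are $N=(\log\log N_0)^{O(1)}$ types. Apply the lemma once more with $p=3$, $m=3N$, and the unit vectors as points. Linear polynomials suffice here, and $(6m)^m=N_0^{o(1)}$. In polynomial time, we have obtained a system with $O(1)$ types over a set $W$. It is satisfiable if the formula is, and otherwise it has gap $\Omega(1)$.

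Replace each nonvoid constraint by at most eight clauses of three literals. There are $O(|W|)$ clauses, and each variable occurs $O(1)$ times because the maps are injective. We apply the reduction to $3$-DM of \citet{gj}, with the leftover elements collected separately at each clause.
\begin{itemize}
\item For a variable with $o$ occurrences and each $r\in[o]$, create $\alpha_r$ on the first side, $\beta_r$ on the second side, and \emph{tips} $\tau_r^0,\tau_r^1$ on the third side. Add the triples $(\alpha_r,\beta_r,\tau_r^0)$ and $(\alpha_{r+1},\beta_r,\tau_r^1)$, with indices modulo $o$.
\item For each clause, create three pairs, each with one element on the first side and one on the second. The first pair forms a triple with the tip $\tau_r^c$ of each of the three occurrences, where $c$ is the value that satisfies that literal. The other two pairs form triples with all six tips of these occurrences.
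\end{itemize}
Each side has $n$ elements, where $n$ is six times the number of clauses, and $|T|\ge n$.

There are exactly two ways to cover all $\alpha_r$ and $\beta_r$ of a variable. Each leaves free the tips $\tau_r^c$ for a single $c$, which we read as the value of the variable. A satisfying assignment thus gives a perfect matching. Conversely, given any matching, read off a value for each variable whose $\alpha_r$ and $\beta_r$ are all covered, and set the other variables arbitrarily. A clause is satisfied if its first pair is covered and the values of all its variables were read off. Each uncovered element affects $O(1)$ clauses. So if every assignment violates $\Omega(|W|)$ clauses, every matching leaves $\Omega(n)$ elements uncovered.

It remains to find the chains. Give \emph{position} $w$ to the elements created for a variable $x(i,w)$ or for a clause of a constraint $(a,w)$. Sort each side by position, breaking ties arbitrarily. Every triple has positions $(w,w,\varphi(w))$, where $\varphi$ is the identity or one of the $O(1)$ maps $\varphi_{a,s}$. For each $w$, number the $O(1)$ triples with first position $w$. Put two triples in the same class if they have the same number and the same map $\varphi$. There are $O(1)$ classes. Within a class the values $w$ are distinct, and all three positions strictly increase with $w$. Each class is therefore a chain.
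\end{proof}

\section{Conclusion}

We showed that the hardness of grain mixing does not depend on elevator capacities. With one elevator, two price grades, identical trucks, and a flat delivery charge, mixing pairs of bins is already strongly NP-complete and has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. For a fixed bound $k$ on the number of bins per truck, the best polynomial-time ratio is $\Theta(k)$ if $\mathrm P\ne\mathrm{NP}$.

We have not determined the exact ratio for any $k\ge2$. For $k=2$ with mixing costs, our bounds are $11/10$ and $32$. In addition, the profit in our hard instances is a very small part of the revenue. Our results leave open whether plain instances have an approximation scheme when the optimum profit is a fixed fraction of the revenue.

\end{document}
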